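# The Optimal Complexity of Stochastic Proximal Point Methods under Star Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced stochastic proximal point methods converge linearly without smoothness when the losses are $\mu$-strongly convex and $\delta$-similar relative to the minimizer (*star similarity*). Their known complexities contain the term $\delta^2/\mu^2$, whereas similarity between all pairs of points allows accelerated rates governed by $\sqrt{\delta/\mu}$. We determine what can be achieved under star similarity.

In the stochastic setting, the minimax relative squared error after $k$ samples is exactly $(\delta^2/(\delta^2+\mu^2))^k$. The lower bound holds for every randomized algorithm, with any prescribed finite budget of exact gradients of the objective and proximal calls to the samples. Hence the gradient-corrected method SPPM-GC is optimal, constant included, and cannot be accelerated.

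For a sum of $n\ge2$ losses, the optimal number of oracle calls is $\Theta\big(n+n\log(1/\varepsilon)/\log(1+\sqrt n\mu/\delta)\big)$. When $\delta\ge\sqrt n\mu$, this equals $\Theta(\sqrt n(\delta/\mu)\log(1/\varepsilon))$ and is attained by restarting Point SAGA.

## 1 Introduction

We study the oracle complexity of the problem

$$\min_{x\in\mathbb R^d}\big\{f(x):=\mathrm E_{\xi\sim\mathcal D}[f_\xi(x)]\big\}\tag{1}$$

and of its finite-sum version

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\}.\tag{2}$$

Our two assumptions are those under which Richtárik, Sadiev and Demidovich (2024) analyzed variance reduction without smoothness.

**Assumption 1.** Every $f_\xi:\mathbb R^d\to\mathbb R$ is differentiable and $\mu$-strongly convex, where $\mu>0$, and $\nabla f=\mathrm E[\nabla f_\xi]$.

Let $x_\star$ be the minimizer of $f$. For a random vector $X$, write $\mathrm{Var}(X):=\mathrm E\|X-\mathrm EX\|^2$.

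**Assumption 2 (Star similarity).** For a given $\delta>0$ and all $x\in\mathbb R^d$,

$$\mathrm{Var}\big(\nabla f_\xi(x)-\nabla f_\xi(x_\star)\big)=\mathrm E\|\nabla f_\xi(x)-\nabla f(x)-\nabla f_\xi(x_\star)\|^2\le\delta^2\|x-x_\star\|^2.\tag{3}$$

The name is due to Tovmasyan et al. (2025). The condition relaxes the usual second-order similarity, which we call *pairwise similarity*:

$$\mathrm{Var}\big(\nabla f_\xi(x)-\nabla f_\xi(y)\big)\le\delta^2\|x-y\|^2\qquad\forall x,y\in\mathbb R^d.\tag{4}$$

We ask how fast any algorithm can solve (1) and (2) under Assumptions 1 and 2.

## 2 Variations of SPPM and their known rates

The corrected stochastic proximal point method (SPPM) iterates

$$x_{k+1}=\mathrm{prox}_{\gamma f_{\xi_k}}(x_k+\gamma h_k),\qquad \mathrm{prox}_{\gamma\phi}(z):=\arg\min_x\Big\{\gamma\phi(x)+\tfrac12\|x-z\|^2\Big\},$$

where $h_k$ estimates $\nabla f_{\xi_k}(x_\star)$. The choice $h_k=\nabla f_{\xi_k}(x_k)-\nabla f(x_k)$ gives SPPM-GC. For $\gamma=\mu/\delta^2$, Richtárik et al. (2024, Theorem 6) prove

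$$\mathrm E\|x_k-x_\star\|^2\le\rho^k\|x_0-x_\star\|^2,\qquad\rho:=\frac{\delta^2}{\delta^2+\mu^2}.\tag{5}$$

Refreshing the correction only occasionally gives L-SVRP (Khaled and Jin, 2023). Under star similarity it solves (2) in $\tilde O(n+\delta^2/\mu^2)$ calls (Richtárik et al., 2024), where $\tilde O$ hides logarithmic factors. To our knowledge, these are the best published guarantees under Assumptions 1 and 2.

Faster rates are known under stronger assumptions. Under (4), Khaled and Jin (2023) and Lin et al. (2023) obtain $\tilde O(n+n^{3/4}\sqrt{\delta/\mu})$. If $\nabla f_\xi-\nabla f$ is $\delta$-Lipschitz for one available sample, that sample and $\tilde O(1+\sqrt{\delta/\mu})$ gradients of $f$ suffice (Kovalev et al., 2022).

Condat et al. (2025) prove $\tilde O(n+\sqrt n\,\tilde\delta/\mu)$ for Point SAGA (Defazio, 2016). Their constant $\tilde\delta$ comes from a version of (3) in which each component is evaluated at its own point. For $n\ge2$, placing all but one of these points at $x_\star$ gives $\|\nabla f_i(x)-\nabla f_i(x_\star)\|\le\sqrt2\,\tilde\delta\|x-x_\star\|$. That condition therefore imposes smoothness at the solution, and it can fail even for identical losses.

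Richtárik et al. (2024) list acceleration, momentum, biased corrections and iteration-dependent parameters as directions for extending their theory. Since the basic analysis of L-SVRP gives the same rate under (3) as under (4), one might expect the accelerated rates to carry over too. We show that they do not.

## 3 Contributions

- **An exact minimax rate.** No algorithm that uses $k$ samples improves on the factor $\rho^k$ in (5), even by a constant (Theorem 1).
- **The optimal finite-sum complexity.** We determine the complexity of (2) up to universal constants, for all $n\ge2$, all $\mu,\delta>0$ and all $\varepsilon\le1/4$ (Theorem 2).
- **A faster method.** Restarted Point SAGA replaces $\delta^2/\mu^2$ by $\sqrt n\,\delta/\mu$ under star similarity alone (Lemma 2).
- **A separation between the two similarity assumptions.** Star similarity is polynomially harder than pairwise similarity, even for smooth losses. For ill-conditioned $L$-smooth sums, it helps only when $\delta$ is below the order of $\sqrt{L\mu}$ (Corollary 3).

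| Setting | Previous upper bound | Optimal value (this paper) |
|---|---|---|
| (1), error after $k$ samples | $\rho^k$ | exactly $\rho^k$ |
| (2), calls, $\delta\le\sqrt n\mu$ | $\tilde O(n)$ | $\Theta\Big(n+\frac{n\log(1/\varepsilon)}{\log(1+\sqrt n\mu/\delta)}\Big)$ |
| (2), calls, $\delta\ge\sqrt n\mu$ | $O\big(\frac{\delta^2}{\mu^2}\log\frac1\varepsilon\big)$ | $\Theta\big(\sqrt n\frac\delta\mu\log\frac1\varepsilon\big)$ |

*Table 1: Guarantees under Assumptions 1 and 2.*

## 4 Main results

### 4.1 Key definitions

A *component call* to $f_\xi$ takes a point $z$ and a stepsize $\gamma\ge0$. It returns $x=\mathrm{prox}_{\gamma f_\xi}(z)$, $f_\xi(x)$ and $\nabla f_\xi(x)$. For $\gamma=0$ this is an ordinary gradient call. A *full call* at $z$ returns $f(z)$ and $\nabla f(z)$.

An *algorithm* is any measurable randomized procedure, defined in every dimension, that knows $\mu$, $\delta$ and $x_0$ and chooses its calls adaptively. Its queries and its output $\hat x$ may be anywhere in $\mathbb R^d$. An *instance* is a problem in any finite dimension that satisfies Assumptions 1 and 2 and has $x_\star\neq x_0$. We measure accuracy by

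$$\mathrm{err}:=\frac{\|\hat x-x_\star\|^2}{\|x_0-x_\star\|^2}.$$

For (1), a *$(k,Q)$-algorithm* receives $k$ independent samples from $\mathcal D$ and makes at most $Q$ calls. Each is a full call or a component call to one of its samples. Running SPPM-GC for $k$ iterations is a $(k,3k)$-algorithm.

For (2), an algorithm makes component calls to indices of its choice. Let $K_\star(\varepsilon)$ be the least budget of calls with which some algorithm guarantees $\mathrm E[\mathrm{err}]\le\varepsilon$ on every instance.

### 4.2 Main theorem

**Theorem 1.** *For all $\mu,\delta>0$ and all integers $k\ge1$ and $Q\ge3k$,*

$$\inf_{(k,Q)\text{-algorithms}}\ \sup_{\text{instances}}\ \mathrm E[\mathrm{err}]=\Big(\frac{\delta^2}{\delta^2+\mu^2}\Big)^k.$$

*The infimum is attained by SPPM-GC. Moreover, for every $(k,Q)$-algorithm and every $\alpha\in(0,1)$, there is an instance with finitely supported $\mathcal D$ on which $\mathrm{err}\ge(1-\alpha)\rho^k$ with probability at least $1-\alpha$.*

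Commentary:

1. **No acceleration.** The number of samples needed for $\mathrm E[\mathrm{err}]\le\varepsilon<1$ is exactly $\lceil\log(1/\varepsilon)/\log(1+\mu^2/\delta^2)\rceil$. Momentum, biased corrections, adaptive stepsizes and reuse of samples cannot reduce it.
2. **Extra gradients do not help.** The minimax value does not depend on $Q$. The hard instance does, and its smoothness constant grows with $Q$. This is unavoidable, since otherwise gradient descent on $f$ would succeed with no samples.

### 4.3 Finite sums

**Theorem 2.** *For all $n\ge2$, $\mu,\delta>0$ and $\varepsilon\in(0,1/4]$,*

$$K_\star(\varepsilon)=\Theta\Big(n+\frac{n\log(1/\varepsilon)}{\log(1+\sqrt n\mu/\delta)}\Big),$$

*with universal constants. If $\delta\ge\sqrt n\mu$, the lower bound holds even when every $f_i$ is $(100\delta^2/\mu)$-smooth.*

**Corollary 3.** *Restrict (2) to $L$-smooth components, and let $L\ge100n\mu$, $\delta\ge\sqrt n\mu$ and $\varepsilon\le\mu/L$. The optimal number of calls is*

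$$\Theta\Big(\sqrt n\,\min\Big\{\frac\delta\mu,\sqrt{\frac L\mu}\Big\}\log\frac1\varepsilon\Big).$$

Commentary:

1. **The cost of the weaker assumption.** For $\delta\ge\sqrt n\mu$, passing from (4) to (3) raises the complexity by at least a factor $(\delta/(\sqrt n\mu))^{1/2}$, up to logarithms.
2. **Two losses suffice for a separation.** For $n=2$ the two terms in the expectation (3) are equal. The bound $\Omega((\delta/\mu)\log(1/\varepsilon))$ therefore holds even if star similarity is required of each loss separately.

## 5 Overview of the hard instances

Let $\mu=1$. In both constructions, the losses share a convex part with sharp bends. A shared part costs nothing in (3), and its bends conceal linear terms that belong to individual losses.

**The stochastic instance.** With probability $p\approx1/(1+\delta^2)$, a sample contains the term $-a/p$, where $a$ is a hidden coordinate. This term moves the minimizer from $a=0$ to $a\approx1$. Concealing it near $a=0$ costs variance $(1-p)/p\approx\delta^2$. All $k$ samples miss it with probability $(1-p)^k\approx\rho^k$.

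The difficulty is to hide the term from $\nabla f$ as well. We cancel it with a shared bend that stays active until auxiliary coordinates $t_1,\dots,t_T$ have all been raised. We call this a *lock*. A gradient reveals only one $t_j$ at a time, but a proximal call would raise them all at once.

To prevent this, each loss without the linear term gets its own slack coordinates. A proximal call raises the next $t_j$ and then satisfies all later conditions through the slack, so it reveals no later coordinate. Because the slack is spread over many losses, its contribution to (3) is arbitrarily small.

**The finite-sum instance.** Coordinates are joined in a chain, and each link has a random owner. Near $x_\star$, the owner of a link differs from the other components by a linear term, which (3) ignores. Near the origin, a bend cancels this term. The bend lies at a constant relative distance from the corresponding coordinates of $x_\star$, so (3) charges only for the jump in the gradient. Condition (4) would charge for the curvature, which is much larger.

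## 6 Further discussion

Any improvement of the worst-case rate (5) in this oracle model must use more than Assumptions 1 and 2. Our lower bounds require high dimension, and they concern oracle calls. They do not cover protocols in which a client may send arbitrary information about its loss.

Theorem 1 also relies on the expectation in (3). If the inequality holds for each sample separately, one sample suffices. The optimal number of full calls in that setting remains open, as does the exact trade-off between samples and full calls when full calls are scarce.

## A Extended literature overview

Incremental and stochastic proximal point methods were studied by Bertsekas (2011) and Asi and Duchi (2019), among others. Sadiev et al. (2024) prove (5) for monotone inclusions. Gasanov and Richtárik (2024) obtain $\tilde O(n+n\delta/\mu)$ for L-SVRP under (4). Lower bounds under pairwise similarity, for restricted classes of algorithms, are given by Arjevani and Shamir (2015), Lin et al. (2023) and Wang (2026). They scale as $\sqrt{\delta/\mu}$ and use quadratics, for which (3) and (4) coincide.

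For gradient methods on a single function, assumptions anchored at the minimizer are known to obstruct acceleration (Goujaud et al., 2022; Guille-Escuret et al., 2022). Those results do not allow proximal calls. A logarithmic denominator like the one in Theorem 2 appears for smooth sums in Hannah et al. (2018).

Several of our tools are borrowed. Maxima of affine functions with decreasing offsets go back to Nemirovski and Yudin (1983). Splitting a chain among components follows Arjevani and Shamir (2015) and Woodworth and Srebro (2016), and Wang (2026) also assigns links to hidden random owners. Flat regions and random rotations are the standard way to handle randomized algorithms (Woodworth and Srebro, 2016; Carmon et al., 2020). A radial term that neutralizes distant queries appears in Diakonikolas and Guzmán (2020). The new ingredients are the concealed linear terms and the lock with slack coordinates.

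## B Upper bounds

### B.1 SPPM with a frozen gradient correction

**Lemma 1.** *Let $h_\xi=\nabla f_\xi(x_0)-\nabla f(x_0)$ and $\gamma_j=\mu/(\delta^2+j\mu^2)$. With independent samples, set $x_{j+1}=\mathrm{prox}_{\gamma_jf_{\xi_j}}(x_j+\gamma_jh_{\xi_j})$. Then*

$$\mathrm E\|x_j-x_\star\|^2\le\frac{\delta^2}{\delta^2+j\mu^2}\|x_0-x_\star\|^2.$$

*Proof.* The map $\mathrm{prox}_{\gamma f_\xi}$ is $(1+\gamma\mu)^{-1}$-Lipschitz and sends $x_\star+\gamma\nabla f_\xi(x_\star)$ to $x_\star$ (Richtárik et al., 2024, Facts 1 and 2). The vector $h_\xi-\nabla f_\xi(x_\star)$ has mean zero. Thus, by (3), $e_j:=\mathrm E\|x_j-x_\star\|^2$ satisfies

$$e_{j+1}\le\frac{e_j+\gamma_j^2\delta^2e_0}{(1+\gamma_j\mu)^2}.$$

Put $\kappa=\delta/\mu$ and $r=\kappa^2+j$, so that $\gamma_j\mu=1/r$. If $e_j\le\kappa^2e_0/r$, the right-hand side is at most $\kappa^2e_0/(r+1)$. The claim follows by induction. ∎

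The first step is one iteration of SPPM-GC, so repeating it proves (5).

### B.2 Restarted Point SAGA

**Algorithm 1 (one epoch).**

1. **Parameters:** starting point $x_0$, stepsize $\gamma=1/(\sqrt n\delta)$, length $K=\lceil2\sqrt n\delta/\mu\rceil$.
2. Set $g_i=\nabla f_i(x_0)-\nabla f(x_0)$ for all $i$.
3. For $j=0,\dots,K-1$:
   - sample $i$ uniformly and set $h=g_i-\frac1n\sum_lg_l$;
   - set $x_{j+1}=\mathrm{prox}_{\gamma f_i}(x_j+\gamma h)$ and replace $g_i$ by $\nabla f_i(x_{j+1})$.
4. Return $\bar x=\frac1K\sum_{j=1}^Kx_j$.

**Lemma 2.** *Algorithm 1 makes $n+K$ calls and satisfies $\mathrm E\|\bar x-x_\star\|^2\le\frac12\|x_0-x_\star\|^2$.*

*Proof.* We use a Lyapunov function of the kind introduced by Defazio (2016). Let $v_i=g_i-\nabla f_i(x_\star)$, let $\bar v$ be their average, and put

$$\Psi_j=\|x_j-x_\star\|^2+\gamma^2\sum_i\|v_i\|^2.$$

Write $v_i^+$ for the updated entry. Since $\sum_i\nabla f_i(x_\star)=0$, proximal optimality reads

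$$x_{j+1}-x_\star+\gamma v_i^+=x_j-x_\star+\gamma(v_i-\bar v).$$

Square both sides, use $\langle v_i^+,x_{j+1}-x_\star\rangle\ge\mu\|x_{j+1}-x_\star\|^2$, and average over $i$:

$$(1+2\gamma\mu)\,\mathrm E_i\|x_{j+1}-x_\star\|^2+\gamma^2\mathrm E_i\|v_i^+\|^2\le\|x_j-x_\star\|^2+\frac{\gamma^2}n\sum_l\|v_l\|^2.$$

Adding $\gamma^2(1-1/n)\sum_l\|v_l\|^2$ gives $\mathrm E_i\Psi_{j+1}+2\gamma\mu\,\mathrm E_i\|x_{j+1}-x_\star\|^2\le\Psi_j$.

By (3), $\Psi_0\le(1+\gamma^2n\delta^2)\|x_0-x_\star\|^2=2\|x_0-x_\star\|^2$. Telescoping and Jensen's inequality yield $\mathrm E\|\bar x-x_\star\|^2\le\|x_0-x_\star\|^2/(\gamma\mu K)$, and $\gamma\mu K\ge2$. ∎

## C Auxiliary lemmas for the lower bounds

By translation and scaling, we take $x_0=0$ and $\mu=1$ from now on, so $\delta$ stands for $\delta/\mu$.

We use the smoothed maximum $\mathrm{smax}_\tau$ of Fact 1 in Appendix F. Its gradient is a probability vector of *weights*. Entries more than $\tau$ below the largest one have zero weight and can be deleted locally.

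A *model* is a finite family of convex, differentiable, Lipschitz functions $G_\xi:\mathbb R^m\to\mathbb R$, with a distribution on $\xi$, such that the losses $\frac12\|y\|^2+G_\xi(y)$ satisfy (3). We write $y_\star$ for the minimizer of their mean.

Fix $\nu>0$. For $I\subseteq[m]$, a point $y$ is *$I$-quiet* if $|y_j|<\nu$ for all $j\notin I$. A convex, differentiable, Lipschitz function $H$ *represents $G$ at $I$* if, for all $y$ and all $\gamma\ge0$,

$$y+\gamma\nabla H(y)\text{ is }I\text{-quiet}\quad\Longrightarrow\quad G=H\text{ in a neighborhood of }y.\tag{6}$$

It does so *weakly* if (6) holds for $\gamma=0$.

Each proof below involves finitely many models and representatives. Let $\Lambda\ge1$ bound the Lipschitz constants of all these functions and their absolute values at $0$. Take $R\ge13\Lambda$ such that $R\ge\|y_\star\|+6\Lambda/\delta$ for every model. For $U\in\mathbb R^{d\times m}$ with orthonormal columns $u_j$, define

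$$F_G(x):=\tfrac12\|x\|^2+\mathrm{smax}_{\Lambda R}\big(G(U^\top x),\ 3\Lambda(\|x\|-2R)\big).$$

**Lemma 3.**

*(a) For any model, the losses $F_{G_\xi}$ satisfy Assumptions 1 and 2 with $x_\star=Uy_\star$. If $\nabla G$ is $L$-Lipschitz, then $\nabla F_G$ is $(L+2)$-Lipschitz.*

*(b) Let $\omega<\nu/(4R+\Lambda)$, and suppose $|\langle u_j,z\rangle|\le\omega\|z\|$ for all $j\notin I$. If $H$ represents $G$ at $I$, then $F_G$ and $F_H$ give the same answer to every component call $(z,\gamma)$. If $H$ does so weakly, this holds for $\gamma=0$.*

*Proof.* For $\|x\|\le R$, the first entry of the smoothed maximum exceeds the second by more than $\Lambda R$. For $\|x\|\ge4R$, the second exceeds the first by more than $\Lambda R$. Hence $F_G=\frac12\|x\|^2+G(U^\top x)$ near the ball of radius $R$, and $F_G$ does not depend on $G$ near any point with $\|x\|\ge4R$. Everywhere,

$$\nabla F_G(x)=x+w_1U\nabla G(U^\top x)+3\Lambda w_2\,x/\|x\|,\tag{7}$$

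where $(w_1,w_2)$ are the weights and the last term is absent for $\|x\|\le R$.

(a) The smoothed maximum of convex functions is convex, so Assumption 1 holds. The mean gradient vanishes at $Uy_\star$. For $\|x\|\le R$, inequality (3) follows from the model, because $\|U^\top x-y_\star\|\le\|x-x_\star\|$. For $\|x\|>R$, the last two terms of (7) together have norm at most $3\Lambda$. The variance in (3) is then at most $36\Lambda^2\le\delta^2\|x-x_\star\|^2$.

Finally, (7) is locally Lipschitz with constant $1+L+3\Lambda/R+10\Lambda^2/(\Lambda R)\le L+2$. The last summand accounts for the variation of the weights.

(b) Let $x=\mathrm{prox}_{\gamma F_H}(z)$. It suffices to show that $F_G=F_H$ near $x$, since $x$ then also satisfies the optimality condition for $F_G$. This is clear if $\|x\|\ge4R$.

Otherwise, insert (7) into $x+\gamma\nabla F_H(x)=z$ and divide by the coefficient of $x$, which is at least $1+\gamma$. This gives

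$$x+\gamma'U\nabla H(U^\top x)=\beta z$$

with $\beta>0$ and $\gamma'\in[0,1]$, where $\gamma'=0$ if $\gamma=0$. In particular, $\|\beta z\|\le4R+\Lambda$. So for $y=U^\top x$, the point $y+\gamma'\nabla H(y)=U^\top(\beta z)$ is $I$-quiet. Now apply (6). ∎

Consider an algorithm that makes exactly $Q$ calls, adding dummy calls if necessary. Let $\Omega$ consist of its coins, its samples and the possibly random choice of model. Draw $U$ uniformly and independently of $\Omega$.

A *simulation* runs the algorithm while maintaining sets of *exposed* coordinates $I_0\subseteq\dots\subseteq I_Q$, under the following rules:

- $I_0$ is determined by $\Omega$.
- In call $r+1$, every $F_G$ entering the answer is replaced by some $F_H$. Here $H$ depends only on the coordinates in $I_{r+1}$ and represents $G$ at $I_r$. Weak representation suffices in a full call.
- $I_{r+1}$ and these functions $H$ are determined by $\Omega$ and the first $r+1$ queries.

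**Lemma 4.** *Fix a simulation and $\zeta>0$. For all sufficiently large $d$, with probability at least $1-\zeta$, the output of the algorithm on the true losses $F_{G_\xi}$ satisfies*

$$\|\hat x-x_\star\|\ge\Big(\sum_{j\notin I_Q}y_{\star,j}^2\Big)^{1/2}-\zeta.$$

*Proof.* After $r$ simulated calls, the next query point $z$ (or the output, if $r=Q$) is a function of $\Omega$ and the exposed columns of $U$. Each exposure is decided from $\Omega$ and previously exposed columns. Hence, given this information, the remaining columns form a uniform orthonormal family in the orthogonal complement of the exposed ones.

For $j\notin I_r$, we therefore have $\mathrm E\langle u_j,z\rangle^2\le\|z\|^2/(d-m)$ conditionally. By Markov's inequality and a union bound, the inequalities $|\langle u_j,z\rangle|\le\omega\|z\|$ hold for all $r\le Q$ and $j\notin I_r$, except with probability at most $(Q+1)m/(\omega^2(d-m))$.

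On this event, and for small $\omega$, Lemma 3(b) and induction show that the true and simulated runs agree. Projecting onto the unexposed columns gives

$$\Big(\sum_{j\notin I_Q}y_{\star,j}^2\Big)^{1/2}\le\|\hat x-x_\star\|+\omega\sqrt m\|\hat x\|\le(1+\omega\sqrt m)\|\hat x-x_\star\|+\omega\sqrt m\|y_\star\|.$$

This implies the claim once $2\omega\sqrt m\|y_\star\|\le\zeta$. Choose $\omega$ first and then $d$. ∎

## D The stochastic lower bound

### D.1 The lock

Fix $p\in(0,1)$ with $(1-p)/p<\delta^2$. Take $\zeta\in(0,1/4]$ small enough that

$$\frac{\sqrt{(1-p)/p}}{1-2\zeta}+9\zeta\le\delta.\tag{8}$$

Set

$$T=Q,\qquad c=\frac\zeta{\sqrt T},\qquad M=\frac{3\sqrt T}{p\zeta},\qquad\eta_j=\Big(\frac c{3M}\Big)^{2j},\qquad\tau=\frac{\eta_T}{T+2}.$$

Note that $\tau<\eta_1<10^{-4}$. Choose $\nu>0$ with

$$(M+2cT)\nu<\tau,\tag{9}$$

which implies $\nu<\tau$ and $3\nu\le\zeta$. We decrease $\nu$ once more in the proof of Lemma 5.

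Let $\psi_\pm(a)=p^{-1}\mathrm{smax}_\nu(0,a\pm2\nu)$. By Fact 1, $\psi_-(a)=0$ for $a<\nu$ and $\psi_+(a)=(a+2\nu)/p$ for $a>-\nu$. Moreover,

$$0\le\psi_+-\psi_-\le4\nu/p,\qquad0\le\psi_+'(a)-\psi_-'(a)\le p^{-1}\mathbf 1_{\{|a|\le3\nu\}}.\tag{10}$$

For $a\in\mathbb R$ and $t,s\in\mathbb R^T$, let $S_j=c(s_1+\dots+s_j)$ and $S_0=0$. For $j\in[T]$, define

$$\begin{aligned}
A_j&=\psi_-(a)+\eta_j-Mt_j-S_j,&\qquad A_j^0&=\psi_+(a)+\eta_j-Mt_j,\\
B_j&=-2S_j-2\tau j,& B_j^0&=-2\tau j,\\
C_j&=2\psi_-(a)-\tfrac14-Mt_j.
\end{aligned}$$

The entries $A_j$ form the lock, with slack $S_j$. The entries $B_j$ penalize negative slack. The entries $C_j$ take over near the solution, where the slack must have no effect. Put

$$\begin{aligned}
\Gamma(a,t,s)&=\mathrm{smax}_\tau\big(0,(A_j,B_j,C_j)_{j\le T}\big),\\
\Gamma_0(a,t)&=\mathrm{smax}_\tau\big(0,(A^0_j,B^0_j,C_j)_{j\le T}\big)-a/p.
\end{aligned}$$

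All entries are convex with bounded Lipschitz gradients, so the same holds for $\Gamma$ and $\Gamma_0$. Let $L_\Gamma$ be a Lipschitz constant of $\nabla\Gamma$, and take an integer $D\ge(L_\Gamma/\zeta)^2$.

The variable is $y=(a,t,s^1,\dots,s^D)$. The label $\xi$ equals $0$ with probability $p$ and is otherwise uniform on $[D]$. Set

$$G_0(y)=\Gamma_0(a,t),\qquad G_\xi(y)=\Gamma(a,t,s^\xi)\quad(\xi\ge1).$$

Let $e_a$ be the unit vector of the coordinate $a$.

**Lemma 5.** *For sufficiently small $\nu$, this family is a model, and $\|y_\star-e_a\|\le\zeta$.*

*Proof.* **Comparison of gradients.** Regard $\Gamma_0$ as constant in $s$, and let

$$\Delta(a,t)=\nabla\Gamma(a,t,0)-\nabla\Gamma_0(a,t)-e_a/p.$$

At $s=0$ the entries $B_j$ and $B_j^0$ are below $-\tau$ and have zero weight. If also $a\ge1/2$, then

$$C_j-A_j\ge C_j-A_j^0\ge(\tfrac12-6\nu)/p-\tfrac14-\eta_1>\tau.$$

Both smoothed maxima then reduce locally to $\mathrm{smax}_\tau(0,(C_j)_j)$. Hence $\Delta=0$ for $a\ge1/2$.

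For arbitrary $a$, corresponding entries of the two lists differ by at most $4\nu/p$ at $s=0$. The weights are $1/\tau$-Lipschitz, and the gradients of the entries are bounded independently of $\nu$. So we can choose $\nu$ such that the difference of the weights contributes a vector of norm at most $\zeta$ to $\Delta$, uniformly in $(a,t)$.

The rest of $\Delta$ is a combination of the vectors $(\psi_-'-\psi_+')e_a-\nabla S_j$, with nonnegative coefficients summing to at most one. Since $\|\nabla S_j\|\le\zeta$, (10) gives

$$\Delta=\beta e_a+\Delta',\qquad|\beta|\le p^{-1}\mathbf 1_{\{|a|\le3\nu\}},\qquad\|\Delta'\|\le2\zeta\,\mathbf 1_{\{a<1/2\}}.\tag{11}$$

**The minimizer.** The mean loss equals $\frac12\|y-e_a\|^2-\frac12$ plus a mean of nonnegative smoothed maxima. These vanish at the point with $a=1$, all $t_j=\zeta/\sqrt T$ and all $s^\xi=0$. Indeed, $Mt_j=3/p$ there, so every entry other than $0$ is below $-\tau$.

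That point is at distance $\zeta$ from $e_a$. Hence the minimizer over the subspace $\{s^1=\dots=s^D=0\}$ is within $\zeta$ of $e_a$, and it has $a\ge3/4$. All partial derivatives in $s^\xi$ vanish there, because $\Delta=0$. It is therefore the global minimizer $y_\star$.

**Similarity.** Let $\bar y$ be $y$ with all $s^\xi$ set to zero. Then

$$\mathrm E\|\nabla G_\xi(y)-\nabla G_\xi(\bar y)\|^2\le\frac{L_\Gamma^2}D\sum_{\xi=1}^D\|s^\xi\|^2\le\zeta^2\|y-y_\star\|^2.$$

Next, subtract the deterministic vector $\nabla G_0(\bar y)-\nabla G_0(y_\star)$ from $\nabla G_\xi(\bar y)-\nabla G_\xi(y_\star)$. The result is $0$ for $\xi=0$. For $\xi\ge1$ it is $\Delta(a,t)$, with its $s$-part placed in block $\xi$. By (11) and the triangle inequality for standard deviations,

$$\mathrm{Var}\big(\nabla G_\xi(y)-\nabla G_\xi(y_\star)\big)^{1/2}\le\sqrt{\tfrac{1-p}p}\,\mathbf 1_{\{|a|\le3\nu\}}+2\zeta\,\mathbf 1_{\{a<1/2\}}+\zeta\|y-y_\star\|.$$

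We have $\|y-y_\star\|\ge1-2\zeta$ when $|a|\le3\nu$, and $\|y-y_\star\|\ge1/4$ when $a<1/2$. Thus (8) implies (3). ∎

### D.2 One call exposes one level

Let $\mathcal I_r$ consist of the coordinates $t_j$ and $s_j^\xi$ with $j\le r$ and $\xi\in[D]$. It never contains $a$.

**Lemma 6.** *Let $0\le r<T$. There are functions $H_\xi$, depending only on the coordinates in $\mathcal I_{r+1}$, such that $H_0$ weakly represents $G_0$ at $\mathcal I_r$ and $H_\xi$ represents $G_\xi$ at $\mathcal I_r$ for every $\xi\ge1$.*

*Proof.* Write $\ell=r+1$.

**The case $\xi=0$.** At an $\mathcal I_r$-quiet point we have $\psi_-=0$, $\psi_+=(a+2\nu)/p>0$, and $M|t_j|<\tau$ for $j\ge\ell$. So $A_\ell^0>\psi_++\eta_\ell-\tau$. This exceeds $0$, every $B_j^0$, and every $A_j^0$ with $j>\ell$ by more than $\tau$. Also, $C_j<A_j^0-1/4$ for all $j$. After these entries are deleted, the dependence on $a$ cancels, and $G_0$ agrees locally with

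$$H_0=2\nu/p+\mathrm{smax}_\tau\big((\eta_j-Mt_j)_{j\le\ell}\big).$$

**The case $\xi\ge1$.** Write $s=s^\xi$. Obtain $H_\xi$ from $G_\xi$ by replacing $\psi_-$ with $0$ and deleting the entries with index $j>\ell$.

Suppose $y+\gamma\nabla H_\xi(y)$ is $\mathcal I_r$-quiet. Since $\nabla H_\xi$ is supported on $\mathcal I_\ell$, the point $y$ is $\mathcal I_\ell$-quiet. In particular, $\psi_-=0$ near $y$. Let $v\ge0$ be the largest retained entry at $y$. It remains to show that each deleted entry is below $v-\tau$. We may assume $\ell<T$, and we put $\eta=\eta_{\ell+1}\ge(T+2)\tau$.

For $j>\ell$, inequality (9) gives

$$C_j<-\tfrac14+\tau<v-\tau,\qquad B_j<B_\ell-\tau\le v-\tau,\qquad A_j<\eta-S_\ell+\tau.$$

Suppose, for a contradiction, that $A_j\ge v-\tau$ for some $j>\ell$. Then

$$v+S_\ell<\eta+2\tau\le2\eta.\tag{12}$$

We first bound the new slack $s_\ell$ from above. Since $B_i\le v$, we have $-S_i\le v/2+\tau T$ for $0\le i\le\ell$, the case $i=0$ being trivial. Taking $i=\ell$ and using (12) gives $v/2<\eta+(T+2)\tau\le2\eta$. Taking $i=r$ then gives $-S_r<3\eta$. Since $S_\ell<2\eta$ by (12),

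$$cs_\ell=S_\ell-S_r<5\eta.\tag{13}$$

We now bound it from below. From $A_\ell\le v$ and (12), we get $Mt_\ell>\eta_\ell-2\eta>0$. Hence $C_\ell<-1/4$, and this entry has zero weight. If $w$ is the weight of $A_\ell$ in $H_\xi$, it follows that

$$\partial_{t_\ell}H_\xi=-Mw,\qquad\partial_{s_\ell}H_\xi\le-cw.$$

Neither $t_\ell$ nor $s_\ell$ belongs to $\mathcal I_r$. Quietness therefore gives $t_\ell-\gamma Mw<\nu$ and $s_\ell-\gamma cw>-\nu$. Consequently,

$$cs_\ell>c^2\gamma w-c\nu>\frac{c^2}{M^2}(Mt_\ell-M\nu)-c\nu>\frac{c^2}{M^2}(\eta_\ell-3\eta)-\eta\ge5\eta,$$

because $(c^2/M^2)\eta_\ell=9\eta$ and $c\le M$. This contradicts (13). ∎

### D.3 Proof of Theorem 1

The upper bound is (5). For the lower bound, take $N$ copies of the lock on orthogonal blocks of coordinates, with independent labels:

$$G_{(\xi_1,\dots,\xi_N)}(y^1,\dots,y^N)=\sum_{b=1}^NG_{\xi_b}(y^b).$$

Variances and squared distances add over the blocks, so this is a model. Its minimizer is $(y_\star,\dots,y_\star)$. Condition (6) can also be checked block by block, so a sum of representatives represents the sum.

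Call a block *locked* if none of the $k$ samples has label $0$ in it. The number $Z$ of locked blocks is binomial with parameters $N$ and $(1-p)^k$.

Define a simulation as follows. After $r$ calls, expose $\mathcal I_r$ in each locked block and all coordinates in every other block. In the other blocks, each function represents itself. In locked blocks, use Lemma 6. This is allowed because $G_0$ occurs in a locked block only through full calls, for which weak representation suffices.

The coordinate $a$ of a locked block is never exposed. By Lemmas 4 and 5, for large $d$ and with probability at least $1-\zeta$,

$$\|\hat x-x_\star\|\ge(1-\zeta)\sqrt Z-\zeta,\qquad\|x_\star\|\le(1+\zeta)\sqrt N.$$

Choose $N$ large, and then $d$. By the law of large numbers, with probability at least $1-2\zeta$,

$$\mathrm{err}\ge\Big(\frac{1-2\zeta}{1+\zeta}\Big)^2(1-p)^k.$$

By averaging, the same probability bound holds for some fixed $U$, which defines an instance by Lemma 3(a).

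We can take $1-p$ arbitrarily close to $\delta^2/(1+\delta^2)=\rho$, and then $\zeta$ arbitrarily small. This proves the high-probability statement. It gives $\sup\mathrm E[\mathrm{err}]\ge(1-\alpha)^2\rho^k$ for every $\alpha$, and the minimax identity follows. ∎

## E The finite-sum lower bound

### E.1 The chain

Define $q\in(0,1)$ by $1/q=1+3\sqrt n/\delta$. In this section, let $\theta=1-q$ and $\tau=\theta/20$, so that $q/\theta=\delta/(3\sqrt n)$. Define the convex Lipschitz functions

$$W(a,b)=\mathrm{smax}_\tau(0,\,-a-2\tau,\,b-qa-4\tau),\qquad V(a,b)=\mathrm{smax}_\tau\big(0,\,W(a,b)+a-b-3\tau\big).$$

**Lemma 7.**

1. *If $|b|<\tau$, then $W(a,b)=W(a,0)$. If also $|a|<\tau$, then $W(a,b)=V(a,b)=0$.*
2. *The vector $\nabla V-\nabla W-(1,-1)$ has norm at most $\sqrt2$, and it vanishes for $a\ge1/2$.*
3. *$\nabla W(1,q)=\nabla W(1,0)=0$.*
4. *$\nabla W$ and $\nabla V$ are $(5/\tau)$-Lipschitz.*

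*Proof.* 1. For $|b|<\tau$, the third entry of $W$ is less than $\max(0,-a)-3\tau\le\max(0,-a-2\tau)-\tau$, so it can be deleted. If also $|a|<\tau$, the second entries of $W$ and $V$ are below $-\tau$.

2. If $w$ is the weight of the second entry of $V$, the vector equals $-(1-w)(\nabla W+(1,-1))$. The last factor lies in the convex hull of $(1,-1)$, $(0,-1)$ and $(\theta,0)$. For $a\ge1/2$, the second entry of $V$ is at least $\theta a-7\tau\ge3\tau$, so $w=1$.

3. At both points, the second and third entries of $W$ are below $-\tau$.

4. The linear map inside $W$ has squared norm at most $3$, so $\nabla W$ is $(3/\tau)$-Lipschitz. The second entry of $V$ is $\sqrt2$-Lipschitz, so the outer smoothed maximum adds at most $2/\tau$. ∎

Fix $m$ and let $h=\lfloor n/2\rfloor$. Draw independent *owners* $i_0,\dots,i_m$, with $i_j$ uniform on $\{1,\dots,h\}$ for even $j$ and on $\{h+1,\dots,2h\}$ for odd $j$. Consecutive owners are always different.

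For $y\in\mathbb R^m$, put $y_0=1$, $y_{m+1}=0$ and $z_j=q^{-j}(y_j,y_{j+1})$. Define

$$G_i(y)=\frac{nq}\theta\Big(\sum_{j:\,i_j=i}q^{2j}V(z_j)+\sum_{j:\,i_j\ne i}q^{2j}W(z_j)\Big),\qquad i\in[n],$$

where $0\le j\le m$. We call the $j$-th term *link $j$*.

**Lemma 8.** *For every choice of owners, these functions form a model under the uniform distribution, with $y_{\star,j}=q^j$. If $\delta\ge\sqrt n$, every $\nabla G_i$ is $89\delta^2$-Lipschitz.*

*Proof.* Consider the point $y_j=q^j$. By parts 2 and 3 of Lemma 7, link $j$ contributes $(q^{j+1}/\theta)(e_j-e_{j+1})$ to the mean of the $\nabla G_i$. Here the $e_j$ are unit vectors, with $e_0=e_{m+1}=0$. Coordinate $j$ of the mean is $(q^{j+1}-q^j)/\theta=-q^j$, which cancels the gradient of $\frac12\|y\|^2$. This identifies $y_\star$.

For any $y$, the vector $\nabla G_i(y)-\nabla G_i(y_\star)$ is the sum of a vector independent of $i$ and

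$$\frac n\theta\sum_{j:\,i_j=i}q^{j+1}E_j.$$

Here $E_j$ is $(\nabla V-\nabla W)(z_j)-(1,-1)$, placed in coordinates $j$ and $j+1$, with any coordinate outside $[m]$ omitted. By part 2 of Lemma 7, $E_0=0$, and for $j\ge1$,

$$\|E_j\|^2\le2\cdot\mathbf 1_{\{y_j<q^j/2\}}\le8q^{-2j}(y_j-q^j)^2.$$

Links with the same owner have disjoint supports. The variance in (3) is therefore at most

$$\frac n{\theta^2}\sum_jq^{2j+2}\|E_j\|^2\le\frac{8nq^2}{\theta^2}\|y-y_\star\|^2=\frac89\delta^2\|y-y_\star\|^2.$$

Each coordinate occurs in two links. By part 4 of Lemma 7, $\nabla G_i$ is Lipschitz with constant $200nq/\theta^2=200nu(1+u)$, where $u=q/\theta$. If $\delta\ge\sqrt n$, then $u\ge1/3$, and this constant is at most $800nu^2<89\delta^2$. ∎

**Lemma 9.** *Every algorithm making $K$ component calls has $\sup\mathrm E[\mathrm{err}]\ge\frac12q^{34K/n}$. If $\delta\ge\sqrt n$, the supremum may be restricted to $100\delta^2$-smooth components.*

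*Proof.* Take $m>K$ and $\nu=\tau q^m$. The simulation exposes $[J]$, starting from $J=0$. On a call to component $i$, set $J'=J+1$ if $i=i_J$, and $J'=J$ otherwise. We call the first case an *advance*. In both cases $i\neq i_{J'}$.

Let $H$ be $G_i$ with all coordinates after $J'$ set to zero. By part 1 of Lemma 7, $G_i=H$ on the open set of $[J']$-quiet points. Indeed, the links after $J'$ vanish there, and link $J'$ uses $W$, which ignores its small second argument. Since $\nabla H$ is supported on $[J']$, the hypothesis of (6) with $I=[J]$ forces $y$ to be $[J']$-quiet. So $H$ represents $G_i$ at $[J]$. Answer the call using $H$ and replace $J$ by $J'$.

The function $H$ depends on the owners only through $J'$ and $i_0,\dots,i_{J'-1}$. Fix $U$ and the coins. Given the times of the first $j$ advances, we can replay the simulation and read off $i_0,\dots,i_{j-1}$ as the indices called at those times. Thus at most $\binom Kj$ values of this tuple allow $j$ advances, and the final value of $J$ satisfies

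$$\mathrm P(J\ge j)\le\binom Kjh^{-j}\le\Big(\frac{eK}{jh}\Big)^j.$$

Take $j=\lfloor2eK/h\rfloor+1$ and use $h\ge n/3$. With probability at least $1/2$, we have $J\le17K/n$. On this event,

$$\frac{\sum_{j>J}y_{\star,j}^2}{\|y_\star\|^2}=\frac{q^{2J}-q^{2m}}{1-q^{2m}}\ge q^{34K/n}-q^{2m}.$$

Apply Lemma 4, and fix the owners and $U$ by averaging. Letting $\zeta\to0$ and $m\to\infty$ proves the bound. The smoothness claim follows from Lemmas 3(a) and 8, since $89\delta^2+2\le100\delta^2$. ∎

### E.2 Proof of Theorem 2

**Lower bound.** By Lemma 9, an algorithm with error at most $\varepsilon\le1/4$ needs

$$K\ge\frac{n\log(1/(2\varepsilon))}{34\log(1+3\sqrt n/\delta)}\ge\frac{n\log(1/\varepsilon)}{204\log(1+\sqrt n/\delta)}.$$

It also needs $K>n/2$. To see this, take $d=1$ and $f_i(x)=x^2/2$, and add $-\sigma nx$ to one uniformly chosen component, where $\sigma$ is an independent random sign. Then $x_\star=\sigma$, and the variance in (3) is zero. With at most $n/2$ calls, that component is missed with probability at least $1/2$. On this event the output is independent of $\sigma$, so $\mathrm E[\mathrm{err}]\ge1/2$.

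**Upper bound.** If $\delta\le\sqrt n$, restart the method of Lemma 1 every $n$ steps. An epoch costs $2n$ calls and divides the expected error by at least $1+n/\delta^2\ge1+\sqrt n/\delta$.

If $\delta\ge\sqrt n$, run $\lceil\log_2(1/\varepsilon)\rceil$ epochs of Algorithm 1 and apply Lemma 2. Each epoch costs at most $4\sqrt n\delta\le4n/\log(1+\sqrt n/\delta)$ calls. ∎

### E.3 Proof of Corollary 3

For the lower bound, apply Theorem 2 with similarity constant $\min\{\delta,\sqrt{L\mu}/10\}$, which is at least $\sqrt n\mu$. The resulting instances are $L$-smooth and satisfy (3).

For the upper bound, use the better of Theorem 2 and Point SAGA. For $L$-smooth, $\mu$-strongly convex components, Point SAGA reaches $\mathrm E[\mathrm{err}]\le\varepsilon$ in $O\big((n+\sqrt{nL/\mu})\log\frac L{\mu\varepsilon}\big)$ calls (Defazio, 2016). In the stated range, this is $O(\sqrt{nL/\mu}\log(1/\varepsilon))$. ∎

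## F Auxiliary facts

**Fact 1 (Smoothed maximum).** *For $\tau>0$ and $v\in\mathbb R^r$, let*

$$\mathrm{smax}_\tau(v):=\max\Big\{\langle w,v\rangle+\frac\tau2(1-\|w\|^2)\ :\ w\ge0,\ \sum_iw_i=1\Big\}.$$

1. *This function is convex, nondecreasing in each entry, and at least $\max_iv_i$. Adding a constant to all entries adds it to the value. For $r=1$ it equals $v_1$.*
2. *It is differentiable. Its gradient is the maximizer $w(v)$, which is $1/\tau$-Lipschitz in $v$.*
3. *Entries with $v_i<\max_jv_j-\tau$ have zero weight. Deleting them does not change the function near $v$.*

*Proof.* Part 1 follows from the definition. The maximizer is the Euclidean projection of $v/\tau$ onto the simplex. It is therefore unique and $1/\tau$-Lipschitz, and Danskin's theorem gives part 2.

If $w_i>0$, optimality gives $v_i-\tau w_i\ge v_j-\tau w_j\ge v_j-\tau$ for every $j$. This proves the first claim of part 3. The second follows because the strict inequality persists near $v$. ∎
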